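\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\M}{\mathrm{MMD}}
\newcommand{\HS}{\mathrm{HSIC}}
\newcommand{\Mtot}{\mathrm{MMD}^2_{\textup{tot}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Kernel-based ANOVA counts the inputs a model has to read -- A dimension-free structure theorem}
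\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel-based ANOVA decomposition splits a moment-independent measure of output variability into main effects and interactions. These interactions are present even in additive models, and their meaning has remained unclear. We show that, for every model with independent inputs, three properties are equivalent up to a polynomial change of $r$: the decomposition is concentrated on orders at most $r$; the output is nearly determined by reading $r$ inputs one after the other; and more than $r$ groups of inputs are seldom active at the same time. For the Gaussian, Mat\'ern and categorical kernels, if the terms of order larger than $r$ sum to $\delta$, then $r^3$ readings leave a residual variability of at most $C\delta^\alpha$. The constants do not depend on the model, on the number of inputs or on their distributions. For binary outputs this is a stability theorem of Kindler--Safra type on arbitrary product spaces, with decision trees in place of juntas. The sequential reading, a polynomial loss in $r$ and an exponent $\alpha<1$ are all necessary. For smooth models we obtain an equivalence, without loss in $r$, with the sparsity of the gradient. For polynomial models we prove that every set of active inputs has a positive index.
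\end{abstract}

\section{Introduction}

Sobol' indices \citep{sob93} owe much of their success to the fact that their higher-order terms have a precise meaning. The sum of the terms of order larger than $r$ is the squared distance from the model to the sums of functions of $r$ variables. A practitioner who finds this sum small learns something about the structure of the model, namely that it has a low effective dimension in the superposition sense \citep{caf97}.

\citet{sdv21} proved that two moment-independent indices, built on the maximum mean discrepancy (MMD) and on the Hilbert--Schmidt independence criterion (HSIC), have an ANOVA decomposition too; see also \citet{gam18} for the Cram\'er--von Mises distance. Kernel indices have since been used to order the acquisition of inputs \citep{barr22}, and extended to correlated inputs \citep{lar26} and set-valued outputs \citep{cha26}. Their interpretation has lagged behind and is a subject of current work \citep{sar24}. The difficulty is already visible in the first experiment of \citet{sdv21}. There, all three active inputs of the Ishigami function have large MMD interactions, although one of them enters additively. Kernel interactions thus do not measure a departure from additivity. What do they measure, and what does one learn about a model when they are small?

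A related question has a long history for Boolean functions of independent bits. A Boolean function of degree $r$ can be evaluated by reading $O(r^3)$ bits sequentially \citep{nis94,mid04}, and its degree is polynomially related to its sensitivity \citep{hua19}. For fair bits, a Boolean function close to degree $r$ is close to a \textit{junta}, that is, a function of a bounded number of bits \citep{fkn02,kin02}. \citet{din24} obtained a different description which is uniform over identically biased bits, and \citet{jen15} treated the case $r=1$ for arbitrary independent variables. On general product spaces, structure theorems are known under other hypotheses, such as a bounded total influence \citep{hat12} or short approximate certificates \citep{smy02}. Sensitivity analysis calls for arbitrary orders, arbitrary input distributions and continuous outputs. In that setting there is no uniform hypercontractive inequality, which is the usual tool on the discrete cube, and approximation by juntas fails as soon as $r=2$.\\

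We answer the question in this generality. Up to a polynomial factor, the order of the kernel ANOVA is the number of inputs which must be read sequentially to know the output. It is also, up to a polynomial factor, the number of groups of inputs which can be active simultaneously. The main point is that these equivalences are stable, with error bounds which depend only on the order and on the kernel. We are not aware of an earlier theorem deriving a shallow decision tree from approximate degree $r\geq 2$ on arbitrary product spaces, even for binary outputs.

Section \ref{sec:anova} recalls the two decompositions. The results are stated in Section \ref{sec:main}, first for arbitrary models and then for smooth and polynomial ones. Section \ref{sec:estim} gives a diagnostic whose number of model runs does not depend on the dimension, and Section \ref{sec:cases} uses analytical test cases to show which features of the main theorem cannot be removed. The longer proofs are in Appendix \ref{sec:proofs}.

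\section{Kernel-based ANOVA decomposition}\label{sec:anova}

Throughout, $\bX=(X_1,\ldots,X_d)$ has independent components with values in arbitrary measurable spaces, and $Y=\eta(\bX)\in\Y$ for a measurable $\eta$. We write $[n]=\{1,\ldots,n\}$. Given an independent copy $\bX'$ and $B\subseteq[d]$, the vector $\bX^B$ is obtained from $\bX$ by replacing $\bX_B$ with $\bX'_B$, and $Y^B=\eta(\bX^B)$.

\subsection{MMD-based indices}

Let $k$ be a measurable kernel on $\Y$ with separable RKHS $\G$, scaled so that $k(y,y)\leq1$. Put
\begin{equation*}
\Phi(y)=k(y,\cdot),\qquad \rho(y,y')=\Vert\Phi(y)-\Phi(y')\Vert^2\leq 4,\qquad F=\Phi\circ\eta .
\end{equation*}
The $\G$-valued function $F$ has the orthogonal decomposition $F=\sum_{A\subseteq[d]}F_A$ of \citet{hoe48}, where $F_A$ depends only on $\bx_A$ and has zero mean in each of these variables. Since $\M^2(\textup{P}_Y,\textup{P}_{Y\vert\bX_B})=\Vert\EE(F\vert\bX_B)-\EE F\Vert^2$, the terms of the MMD decomposition of \citet{sdv21} are
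\begin{equation*}
\M^2_A=\EE\Vert F_A\Vert^2\quad(A\neq\emptyset),\qquad \Mtot=\sum_{A\neq\emptyset}\M^2_A=\EE\Vert F-\EE F\Vert^2\leq1 .
\end{equation*}
We work with these unnormalized terms. The normalized total index of $X_l$ is $S^{T,\M}_l=\sum_{A\ni l}\M^2_A/\Mtot$.

For disjoint sets $B_1,\ldots,B_n\subseteq[d]$ and $\omega\in\{0,1\}^n$, let $B(\omega)$ be the union of the $B_i$ such that $\omega_i=1$. As in the scalar case \citep{liu06},
\begin{equation}
\EE\Big\Vert\sum_{\omega}(-1)^{\vert\omega\vert}\Phi\big(Y^{B(\omega)}\big)\Big\Vert^2=2^n\sum_{A\text{ meets every }B_i}\M^2_A. \label{eq:superset}
\end{equation}
Indeed the alternating sum cancels $F_A$ when $A$ misses some $B_i$, and the remaining terms $F_A(\bX^{B(\omega)})$ are pairwise orthogonal. By a \textit{random partition} into $n$ groups we mean that each input is assigned to one of $B_1,\ldots,B_n$ uniformly and independently of everything else.

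\subsection{HSIC-based indices}\label{sec:hsic}

The HSIC decomposition also uses a zero-mean kernel $k_l$ for each input, and its terms are
\begin{equation*}
\HS_A=\EE\Big[k(Y,Y^{[d]})\prod_{l\in A}k_l(X_l,X_l')\Big]=\Big\Vert\EE\Big[F(\bX)\otimes\bigotimes_{l\in A}k_l(X_l,\cdot)\Big]\Big\Vert^2\quad(A\neq\emptyset).
\end{equation*}
Suppose that each $k_l$ is bounded and that its RKHS is dense in the zero-mean functions of $\mathbb{L}^2(\textup{P}_{X_l})$, as is the case for Sobolev kernels with uniform inputs. Then $\HS_A=0$ exactly when $F$ is orthogonal to all products $\prod_{l\in A}f_l(X_l)$ of zero-mean functions, that is, when $\M^2_A=0$. Every statement below about which terms vanish therefore holds for HSIC as well.

\section{Interpretation of kernel-based interactions}\label{sec:main}

\subsection{Arbitrary models}

In this section nothing is assumed about the model or the input distributions. The only requirement is on the kernel.

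\begin{assumption}\label{as:kernel}
One of the following holds.
\begin{itemize}
\item[(K1)] $\Y$ is countable and $k$ is the Dirac kernel $k(y,y')=\mathbf{1}\{y=y'\}$.
\item[(K2)] $\Y=\R^p$ and $k$ is translation invariant and H\"older continuous, with a spectral density bounded away from zero near the origin (for example a Laplace or Mat\'ern kernel).
\item[(K3)] $\Y$ is a separable Hilbert space and $k$ is a Gaussian kernel.
\item[(K4)] $\Y$ is a compact metric space and $k$ is continuous and characteristic.
\end{itemize}
\end{assumption}

Case (K3) covers curves and images. It also covers the kernel $\exp(-\lambda\M^2(\textup{P},\textup{Q}))$ used for stochastic simulators, distributions being identified with their embeddings.

A \textit{strategy of depth $r$}, or decision tree, reads the values of at most $r$ inputs, one at a time. Which input is read next, and whether to stop, is a measurable function of the values already read. Let $\T$ denote the resulting record of indices and values. Given $\T$, the unread inputs are still independent with their original distributions. We compare the following three quantities.

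\begin{definition}[Interaction tail, residual variability and simultaneous activity]
For $r\geq0$,
\begin{eqnarray*}
\cI_r&=&\sum_{\vert A\vert>r}\M^2_A,\\
\cR_r&=&\min_{\textup{depth } r}\ \EE\Vert F-\EE(F\vert\T)\Vert^2\ =\ \Mtot-\max_{\textup{depth } r}\ \EE\,\M^2(\textup{P}_Y,\textup{P}_{Y\vert\T}),\\
\cA_r&=&\max_{B_1,\ldots,B_{r+1}\textup{ disjoint}}\ \EE\min_{i\leq r+1}\rho\big(Y,Y^{B_i}\big),
\end{eqnarray*}
where the sets $B_i$ are allowed to be empty.
\end{definition}

The minimum defining $\cR_r$ is attained, by backward induction over finitely many choices. This quantity describes an adaptive form of factor fixing: if $\hat Y$ is the output obtained when the inputs left unread by an optimal strategy are frozen at independent random values, then $\EE\rho(Y,\hat Y)=2\cR_r$. The quantity $\cA_r$ is large when, around the same input point, resampling any one of $r+1$ disjoint groups moves the output.

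\begin{theorem}[Structure theorem for the kernel ANOVA]\label{th:main}
Let Assumption \ref{as:kernel} hold and let $r\geq1$. There is a nondecreasing function $\Omega_r$ on $[0,1]$, depending only on $r$ and $k$, with $\Omega_r(u)\to\Omega_r(0)=0$ as $u\to0$, such that for every $d$, all input distributions and every model,
\begin{itemize}
\item[(a)] $\cI_r\leq\cR_r$ \ and \ $\cR_{r^3}\leq\Omega_r(\cI_r)$;
\item[(b)] $\cI_{r^2}\leq(32e)^{r^2+1}\cA_r$ \ and \ $\cA_{r^2}\leq\Omega_r(\cI_r)$.
\end{itemize}
In cases (K1)--(K3) one can take $\Omega_r(u)=Cu^\alpha$ with $\alpha>0$. In cases (K1) and (K3), $C$ and $\alpha$ depend on $r$ only. In case (K1), $\alpha=1/(r^3+r^2+r+2)$.
\end{theorem}

See Appendix \ref{sec:proofmain} for the proof. Its central part is the bound on $\cR_{r^3}$, where the strategy is built from the indices themselves. We locate an order at which the interaction tail drops sharply, draw a group of that size with probability proportional to its index, read it, and start again with the conditioned model.

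This imitates the reading of monomials of maximal degree, due to Nisan and Smolensky (see \citealp{buh02}) and refined by \citet{mid04}. Their argument needs a nonzero coefficient above which all coefficients vanish. Here nothing vanishes exactly, and each individual term may be much smaller than the error $\cI_r$, since there are $\binom{d}{r}$ terms of order $r$. We get around this by a random partition of the inputs into $r^2+1$ groups, a device familiar from junta testing \citep{fis04}. With a probability bounded below independently of $d$, the successive draws fall into different groups. A group which contains a draw usually carries a sizeable share of the order from which it was drawn, and it is then active at most input points. A strategy which runs for too long thus produces $r^2+1$ simultaneously active groups, which a small $\cI_r$ makes unlikely.

Taking $\cI_r=0$ in the theorem gives the exact version.

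\begin{corollary}[Order and depth]\label{cor:exact}
Under Assumption \ref{as:kernel}, let $Y$ be nonconstant, let $r$ be the largest order of a nonzero term $\M^2_A$, and let $D$ be the smallest depth of a strategy which determines $Y$ almost surely. Then $r\leq D\leq r^3$.
\end{corollary}

In particular, the first-order indices sum to one only if the model depends on a single input. At the other extreme, a model in which many inputs each contribute a little must have interactions of high order.

\begin{corollary}[Models without a dominant input]\label{cor:spread}
For every depth $D$,
\begin{equation}
\cR_D\geq\Big(1-2D^2\max_l S^{T,\M}_l\Big)\Mtot. \label{eq:osss}
\end{equation}
Consequently, for each $r\geq1$ there is a constant $c_r>0$ with the following property. If $k$ is the Gaussian kernel $\exp(-\Vert y-y'\Vert^2/(2\sigma^2))$, where $\sigma>0$ is a median of the distance between two independent outputs, and if all total indices are at most $1/(4r^6)$, then $\cI_r\geq c_r$.
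\end{corollary}

The proof is in Appendix \ref{sec:proofspread}. Neither corollary has a counterpart for Sobol' indices, for which $X_1+\cdots+X_d$ has no interaction at all.

\begin{remark}
For pairs of inputs and the Dirac kernel, the link with simultaneous activity is explicit. One has $\sum_{A\supseteq\{i,j\}}\M^2_A=\EE\langle\Phi(Y)-\Phi(Y^{\{i\}}),\Phi(Y)-\Phi(Y^{\{j\}})\rangle$, which lies between $\PP(Y\neq Y^{\{i\}},\,Y\neq Y^{\{j\}})$ and twice this probability.
\end{remark}

\subsection{Smooth models}

For smooth models, simultaneous activity can be read from the gradient, and the polynomial change of $r$ disappears. Let $\sigma_r(v)$ be the Euclidean norm of $v\in\R^d$ after deletion of its $r$ largest entries in absolute value, and put
\begin{equation*}
\cD_r=\EE\min\big\{1,\sigma_r(\nabla\eta(\bX))\big\}.
\end{equation*}
MMD-based indices are unchanged by a one-to-one transformation of each input, so we use Gaussian coordinates.

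\begin{theorem}[Kernel order and sparsity of the gradient]\label{th:smooth}
Let $r\geq1$, $\bX\sim\mathcal{N}(0,I_d)$, $\Y=\R$ and $k(y,y')=\exp(-(y-y')^2/2)$. Assume that $\eta$ is square integrable, of class $C^{2r+3}$, and that $\sum_{j=1}^{2r+3}\EE\vert\nabla^j\eta(\bX)\vert^2\leq M$, where $\vert\cdot\vert$ is the Frobenius norm. Then
\begin{equation*}
c\,\cD_r^{\,1+5\cdot2^{r+1}}\ \leq\ \cI_r\ \leq\ C\,\cD_r^{\,1/((r+1)(r+3))},
\end{equation*}
where $c,C>0$ depend only on $r$ and $M$.
\end{theorem}

The proof is in Appendix \ref{sec:proofsmooth}. The decomposition is therefore concentrated on orders at most $r$ precisely when, at most input points, $r$ partial derivatives account for nearly all of the gradient. These derivatives may change from one point to another. The assumption holds for all polynomial chaos expansions of bounded degree and variance, with $M$ independent of $d$. Some smoothness is needed: $\max(X_1,X_2)$ has $\cD_1=0$, but $\cI_1>0$ by Corollary \ref{cor:exact}.

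\subsection{Polynomial models}

For polynomials we can describe the decomposition term by term.

\begin{theorem}[Every set of active inputs interacts]\label{th:poly}
Let the inputs be real and bounded, with atomless distributions. Let $\eta$ be a real polynomial and $k$ a bounded characteristic kernel on $\R$. For every nonempty $A\subseteq[d]$, we have $\M^2_A>0$ if and only if $\eta$ depends on each of the variables $x_l$, $l\in A$.
\end{theorem}

The proof is in Appendix \ref{sec:proofpoly}. For $\vert A\vert=1$ the statement reflects the known fact that the squared response reveals the variables of a polynomial \citep{and14,fan16}. For larger sets it shows that $X_1+\cdots+X_d$ and $X_1\cdots X_d$ have the same nonzero terms. A significant MMD or HSIC interaction is thus no evidence of an interaction in the sense of Sobol'.

\section{Estimation}\label{sec:estim}

Computing $\cI_r$ by subtraction would require all the indices of order at most $r$. To apply the theorems above it is enough to know $\cI_r$ up to a constant factor, and this can be done with a number of model runs independent of $d$.

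\begin{proposition}[Pick-freeze formulation of the interaction tail]\label{prop:estim}
Let $n=r+1$, let $B_1,\ldots,B_n$ be a random partition, and put
\begin{equation*}
\Gamma_r=2^{-n}\sum_{\omega,\omega'\in\{0,1\}^n}(-1)^{\vert\omega\vert+\vert\omega'\vert}\,k\big(Y^{B(\omega)},Y^{B(\omega')}\big).
\end{equation*}
Then $0\leq\Gamma_r\leq2^n$ and $e^{-n}\cI_r\leq\EE\,\Gamma_r\leq\cI_r$.
\end{proposition}

\begin{proof}
The double sum is the squared norm appearing in (\ref{eq:superset}), so it lies in $[0,4^n]$, and $\EE\,\Gamma_r=\sum_A\M^2_A\,\PP(A\text{ meets every }B_i)$. This probability is zero if $\vert A\vert<n$, and at least $n!/n^n\geq e^{-n}$ otherwise.
\end{proof}

The average of $N$ independent replicates uses $2^{r+1}N$ model runs and has variance at most $2^{r+1}\EE\,\Gamma_r/N$.

\section{Test cases}\label{sec:cases}

\subsection{Ishigami function}

This model is analytic and depends on $X_1,X_2,X_3$. Hence, almost surely, $Y\neq Y^B$ for every nonempty $B\subseteq\{1,2,3\}$, and the signed measure $\sum_B(-1)^{\vert B\vert}\delta_{Y^B}$ has an atom at $Y$. By (\ref{eq:superset}), $\M^2_{\{1,2,3\}}>0$ for every characteristic kernel. The additive input $X_2$ has interactions because it is active together with the other two.

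\subsection{Two models with the same Sobol' indices}

Let $X_1,\ldots,X_n$ be standard Gaussian. Let one more input $X_0$ encode a uniform index $L\in[n]$ and independent uniform signs $s_1,\ldots,s_n$. Consider
\begin{equation*}
Y_1=s_LX_L,\qquad Y_2=n^{-1/2}\sum_{l=1}^n s_lX_l .
\end{equation*}
Both outputs are standard Gaussian. They have the same Sobol' indices, equal to $1/n$ for each pair $\{0,l\}$ and to zero for all other sets. Yet two readings determine $Y_1$, whereas after $n/2$ readings $Y_2$ still contains an independent Gaussian term of variance at least $1/2$.

The kernel ANOVA separates the two. With a fixed Gaussian kernel, Theorem \ref{th:main} gives $\cI_2=0$ for $Y_1$. For $Y_2$ it gives a positive lower bound on $\cI_r$, uniform in $n\geq2r^3$. The model $Y_1$ also shows that the reading must be sequential, since a set of $D$ inputs chosen in advance misses $X_L$ with probability at least $1-D/n$.

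\subsection{Series system}

Let each of $d$ components fail independently with probability $p=\lambda/d$, where $0<\lambda\leq1$. Let $Y$ indicate that at least one fails, and use the Dirac kernel. Then
\begin{equation*}
\M^2_A=2\big(p(1-p)\big)^{\vert A\vert}(1-p)^{2(d-\vert A\vert)},\qquad\text{so that}\qquad \cI_r\leq2\sum_{j>r}\frac{\lambda^j}{j!}\leq2\lambda^{r+1}
\end{equation*}
for $r\geq1$. As $d\to\infty$ the total indices tend to zero, and (\ref{eq:osss}) gives $\cR_D\to2e^{-\lambda}(1-e^{-\lambda})$ for every fixed $D$. Letting $\lambda\to0$ shows that the exponent in Theorem \ref{th:main}(a) cannot exceed $1/(r+1)$, whatever dimension-free depth is allowed.

\subsection{Iterated Boolean model}

The function $x_1+x_2+x_3-x_1x_2-x_1x_3-x_2x_3$ indicates that three bits are not all equal. Composing it with itself on $j$ levels gives a function of $3^j$ bits with degree $r=2^j$, which is sensitive to every bit at the origin \citep{nis94}. With fair bits and the Dirac kernel we get $\cI_r=0$, while $\cR_D>0$ and $\cA_D>0$ for all $D<r^{\log_23}$. A polynomial change of $r$ in Theorem \ref{th:main} is therefore unavoidable.

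\section{Conclusion}

The order of the Sobol' decomposition says how many inputs appear together in a term of the model. The order of the kernel decomposition says, up to a polynomial factor, how many inputs must be known to predict one output. This holds for every model with independent inputs, with error bounds free of the dimension, and it is information which the Sobol' indices do not contain.

Several questions remain open. Our constants are too large for numerical use, and we have not determined the best depth or the best exponent; for categorical outputs the latter lies between $1/(r^3+r^2+r+2)$ and $1/(r+1)$. The strategy in the proof uses exact conditional indices, and we have not studied the cost of learning it from model runs. Finally, for HSIC we have proved only the statements about vanishing terms.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

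For a finite signed measure $\mu$ on $\Y$, write $\Vert\mu\Vert=\Vert\int\Phi\,d\mu\Vert$. For $g:\{0,1\}^n\to\Y$ and $S\subseteq[n]$, put
\begin{equation*}
\mu_S=2^{-n}\sum_\omega(-1)^{\sum_{i\in S}\omega_i}\,\delta_{g(\omega)},\qquad \tau_r(g)=\sum_{\vert S\vert>r}\Vert\mu_S\Vert^2 .
\end{equation*}
By Parseval's identity, $\tau_r(g)$ is the mean squared distance on the cube from $\Phi\circ g$ to the $\G$-valued polynomials of degree at most $r$. We denote the unit vectors of the cube by $e_i$, and set $F^{\leq r}=\sum_{\vert A\vert\leq r}F_A$.

\begin{lemma}\label{lem:transfer}
Let $\bX(\omega)$, $\omega\in\{0,1\}^n$, be random vectors, each distributed as $\bX$, such that each coordinate $X_l(\omega)$ depends on at most one $\omega_i$. Then $g(\omega)=\eta(\bX(\omega))$ satisfies $\EE\,\tau_r(g)\leq\cI_r$.
\end{lemma}

\begin{proof}
The map $\omega\mapsto F^{\leq r}(\bX(\omega))$ has degree at most $r$. So $\tau_r(g)\leq2^{-n}\sum_\omega\Vert(F-F^{\leq r})(\bX(\omega))\Vert^2$, and each summand has expectation $\cI_r$.
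\end{proof}

\begin{lemma}\label{lem:bump}
Assume (K2). For $y_0\in\R^p$ and $0<\gamma\leq1$ there is a function $\phi:\R^p\to[0,1]$, with $\phi(y_0)=1$ and $\phi(y)=0$ for $\vert y-y_0\vert\geq\gamma$, such that every signed measure $\mu$ supported on at most $N$ points satisfies
\begin{equation*}
\Big\vert\int\phi\,d\mu\Big\vert\leq C\gamma^{-N}\Vert\mu\Vert,
\end{equation*}
where $C$ depends only on $k$ and $N$.
\end{lemma}

\begin{proof}
We use the Tur\'an--Nazarov inequality \citep{naz94}. If $P(z)=\sum_{j\leq N}c_je^{i\nu_jz}$ with real $\nu_j$, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I\vert P\vert\leq(C_0\vert I\vert/\vert E\vert)^{N-1}\sup_E\vert P\vert$, with $C_0$ an absolute constant.

Let the spectral density be bounded away from zero on $\{\vert u\vert\leq R\}$, and let $\hat\mu(u)=\int e^{i\langle u,y\rangle}d\mu(y)$. For a unit vector $\xi$, let $a(\xi)^2$ be the average of $\vert\hat\mu(z\xi)\vert^2$ over $z\in[R/2,R]$. We have $\vert\hat\mu(z\xi)\vert\leq\sqrt2\,a(\xi)$ on at least half of this interval. Therefore $\vert\hat\mu(z\xi)\vert\leq C(1+z)^Na(\xi)$ for all $z\geq0$.

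Fix a smooth radial function $\psi:\R^p\to[0,1]$, supported in the unit ball, with $\psi(0)=1$. Write $\psi(y)=\int e^{i\langle u,y\rangle}\chi(\vert u\vert)du$, where $\chi$ decreases rapidly. For $\phi(y)=\psi((y-y_0)/\gamma)$, polar coordinates and the Cauchy--Schwarz inequality give
\begin{equation*}
\Big\vert\int\phi\,d\mu\Big\vert\leq\int\vert\chi(\vert u\vert)\vert\,\vert\hat\mu(u/\gamma)\vert\,du\leq C\gamma^{-N}\int a(\xi)\,d\xi\leq C'\gamma^{-N}\Big(\int_{\vert u\vert\leq R}\vert\hat\mu\vert^2\Big)^{1/2}.
\end{equation*}
The last integral is at most a constant times $\Vert\mu\Vert^2$.
\end{proof}

The next lemma is where Assumption \ref{as:kernel} enters. It is a stable form of the bound of sensitivity by the squared degree \citep{nis94,tal13}, and we use Markov's inequality for polynomials in the manner of \citet{fil16}.

\begin{lemma}\label{lem:cube}
Let Assumption \ref{as:kernel} hold and let $m=r^2+1$. For each $t\in(0,1]$ there is $\lambda_r(t)\in(0,1]$ such that every $g:\{0,1\}^m\to\Y$ with $\min_i\rho(g(0),g(e_i))\geq t$ satisfies $\tau_r(g)\geq\lambda_r(t)$. In cases (K1)--(K3) one can take $\lambda_r(t)=ct^b$, with $b=0$ in case (K1). In cases (K1) and (K3), $b$ and $c$ depend on $r$ only.
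\end{lemma}

\begin{proof}
Let $\phi:\Y\to[0,1]$ equal $1$ at $g(0)$ and $0$ at every $g(e_i)$. Let $f$ be the part of degree at most $r$ of $\phi\circ g$, and let $a=\max_\omega\vert\phi(g(\omega))-f(\omega)\vert$. Denote by $q(s)$ the expectation of $f$ when the $\omega_i$ are independent Bernoulli variables of parameter $s$. This is a polynomial of degree at most $r$ which maps $[0,1]$ into $[-a,1+a]$. Markov's inequality for polynomials gives $\vert q'(0)\vert\leq r^2(1+2a)$. On the other hand,
\begin{equation*}
\vert q'(0)\vert=\Big\vert\sum_i\big(f(e_i)-f(0)\big)\Big\vert\geq m(1-2a).
\end{equation*}
Hence $a\geq1/(4m)$, and Parseval's identity yields
\begin{equation}
\sum_{\vert S\vert>r}\Big(\int\phi\,d\mu_S\Big)^2\geq2^{-m}a^2\geq\frac{2^{-m}}{16m^2}. \label{eq:markov}
\end{equation}

In case (K1), take for $\phi$ the indicator of $\{g(0)\}$, which has norm one in $\G$.

In case (K2), we have $\rho(y,y')\leq L\vert y-y'\vert^\kappa$ for some $L\geq1$ and $\kappa>0$. Apply Lemma \ref{lem:bump} with $y_0=g(0)$, $\gamma=(t/L)^{1/\kappa}$ and $N=2^m$. Then (\ref{eq:markov}) gives $\tau_r(g)\geq ct^{2N/\kappa}$.

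In case (K3), the $N$ values of $g$ embed isometrically in $\R^N$. After rescaling, we are in case (K2) with the Gaussian kernel of unit bandwidth on $\R^N$.

In case (K4), the admissible maps $g$ form a compact set on which $\tau_r$ is continuous. If $\tau_r(g)=0$, then $\mu_S=0$ for all $\vert S\vert>r$, because these measures have total mass zero and $k$ is characteristic. This contradicts (\ref{eq:markov}) for the indicator of $\{g(0)\}$.
\end{proof}

For $B\subseteq[d]$, define the local variability
\begin{equation*}
v_B(\bx)=\EE\big\Vert F(\bX_B,\bx_{-B})-\EE F(\bX_B,\bx_{-B})\big\Vert^2 .
\end{equation*}
The last lemma says that a group which carries much weight of order $j$ is active at most points, unless the weight above order $j$ is comparable.

\begin{lemma}\label{lem:persist}
Let $j\geq1$ and $W=\sum_{A\subseteq B,\,\vert A\vert=j}\M^2_A>0$. Then $\PP\big(v_B(\bX)<W/4\big)\leq4\cI_j/W$.
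\end{lemma}

\begin{proof}
For fixed $\bx_{-B}$, the part of order $j$ in the decomposition of $F(\cdot,\bx_{-B})$ is $U+V$, where
\begin{equation*}
U=\sum_{A\subseteq B,\ \vert A\vert=j}F_A,\qquad V=\sum_{A\not\subseteq B,\ \vert A\cap B\vert=j}F_A .
\end{equation*}
Thus $v_B(\bX)\geq\EE(\Vert U+V\Vert^2\vert\bX_{-B})$, while $\EE(\Vert U\Vert^2\vert\bX_{-B})=W$. By the triangle inequality, $v_B(\bX)<W/4$ forces $\EE(\Vert V\Vert^2\vert\bX_{-B})>W/4$. All terms of $V$ have order larger than $j$, so $\EE\Vert V\Vert^2\leq\cI_j$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proofmain}

Set $m=r^2+1$ and define
\begin{equation}
\Omega_r(u)=2(8m^r)^m\inf_{0<\theta\leq1/2}\Big(\theta+\frac{u}{\theta^{m(r+1)}\,\lambda_r(\theta^{r+1}/2)}\Big). \label{eq:omega}
\end{equation}
This function is nondecreasing and tends to $\Omega_r(0)=0$ at the origin. If $\lambda_r(t)=ct^b$, the choice $\theta=u^\alpha/2$ with $\alpha=1/(1+(r+1)(m+b))$ shows that $\Omega_r(u)\leq Cu^\alpha$. It remains to prove the four inequalities. Fix $\theta\in(0,1/2]$ and put $t=\theta^{r+1}/2$.

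\paragraph{Step 1: $\cI_r\leq\cR_r$.}
For a strategy of depth $r$, the event $E_J$ that the set of inputs read is $J$ depends only on $\bX_J$. Therefore $\EE(F\vert\T)=\sum_{\vert J\vert\leq r}\mathbf{1}_{E_J}\EE(F\vert\bX_J)$ is a sum of functions of at most $r$ variables. Its squared distance to $F$ is at least $\cI_r$.

\paragraph{Step 2: $\cA_{r^2}\leq\Omega_r(\cI_r)$.}
Let $B_1,\ldots,B_m$ be disjoint. Lemmas \ref{lem:transfer} and \ref{lem:cube}, applied to $g(\omega)=Y^{B(\omega)}$, give
\begin{equation}
\PP\Big(\min_{i\leq m}\rho(Y,Y^{B_i})\geq t\Big)\leq\frac{\cI_r}{\lambda_r(t)}. \label{eq:coactive}
\end{equation}
Since $\rho\leq4$, we get $\cA_{r^2}\leq t+4\cI_r/\lambda_r(t)$ for every $\theta$, which proves the inequality.

We record a consequence for later use. Given $\bX$, the variables $\rho(Y,Y^{B_i})$ are independent and bounded by $4$, and the $i$-th has mean at least $v_{B_i}(\bX)$. If $v_{B_i}(\bX)\geq2t$, it is thus at least $t$ with conditional probability at least $t/4$. By (\ref{eq:coactive}),
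\begin{equation}
\PP\Big(\min_{i\leq m}v_{B_i}(\bX)\geq\theta^{r+1}\Big)\leq\frac{8^m\,\cI_r}{\theta^{m(r+1)}\lambda_r(t)}. \label{eq:local}
\end{equation}

\paragraph{Step 3: a randomized strategy.}
The strategy proceeds in rounds. When the set of inputs read so far is $J$, the \textit{current model} is $\eta(\bX_J,\cdot)$, regarded as a function of the unread inputs. Let $I_0\geq I_1\geq\cdots$ be its interaction tails. In particular $I_0\leq1$ is its total variability.

Stop if $I_0\leq\theta$ or if $I_r>\theta^{r+1}$. Otherwise $I_r<\theta^rI_0$, so there is a smallest $j\in[r]$ such that $I_j\leq\theta I_{j-1}$. The total weight $w=I_{j-1}-I_j$ of order $j$ then satisfies
\begin{equation}
w\geq I_{j-1}/2\geq\theta^{j-1}I_0/2\geq\theta^r/2,\qquad I_j\leq2\theta w. \label{eq:gap}
\end{equation}
Using fresh randomness, draw a set $A$ of $j$ unread inputs with probability $\M^2_A/w$, the index being that of the current model. Read $\bX_A$. This ends the round.

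At most $r^2$ rounds are performed, so at most $r^3$ inputs are read. Let $I_0^*$ and $I_r^*$ be the values of $I_0$ and $I_r$ at the end. Each value of the auxiliary randomness gives a strategy of depth $r^3$, hence $\cR_{r^3}\leq\EE I_0^*$. The function $F^{\leq r}(\bX_J,\cdot)$ has order at most $r$ in the unread inputs. So $I_r^*$ is at most the conditional expectation of $\Vert F-F^{\leq r}\Vert^2$ given the final record, and $\EE I_r^*\leq\cI_r$.

Let $\mathcal{E}$ be the event that $r^2$ rounds are performed and that neither stopping condition holds afterwards. Outside $\mathcal{E}$ we have $I_0^*\leq\theta$ or $I_r^*>\theta^{r+1}$. Therefore
\begin{equation}
\cR_{r^3}\leq\theta+\theta^{-(r+1)}\cI_r+\PP(\mathcal{E}). \label{eq:residual}
\end{equation}

\paragraph{Step 4: the strategy seldom needs another round.}
Let $A_i$ be the set drawn in round $i$. On $\mathcal{E}$, draw one more set $A_m$ by the same rule. Let $B_1,\ldots,B_m$ be a random partition, independent of $\bX$ and of the draws, and put
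\begin{equation*}
\mathcal{H}=\mathcal{E}\cap\{A_i\subseteq B_i\text{ for all }i\leq m\}.
\end{equation*}
The sets $A_i$ are disjoint and contain at most $rm$ inputs altogether. Hence
\begin{equation}
\PP(\mathcal{H})\geq m^{-rm}\,\PP(\mathcal{E}). \label{eq:plant}
\end{equation}
Let $\mathcal{N}_i$ be the event that $A_i$ is drawn and that
\begin{equation*}
B_i\cap(A_1\cup\cdots\cup A_{i-1})=\emptyset,\qquad A_i\subseteq B_i,\qquad v_{B_i}(\bX)<\theta^{r+1}.
\end{equation*}
We claim that $\PP(\mathcal{N}_i)\leq8\theta$.

Condition on the partition and on the sets and values of the first $i-1$ rounds. This determines whether $A_i$ is drawn and whether the first condition holds, so assume both. It also determines the current model and the numbers $j$, $w$ and $I_j$. Let $W$ be the sum of the terms of order $j$ of the current model over the subsets of $B_i$. Under the conditioning, the unread inputs have their product distribution and are independent of $A_i$, and the event $A_i\subseteq B_i$ has probability $W/w$.

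If $W<8\theta w$, the conditional probability of $\mathcal{N}_i$ is thus at most $8\theta$. If $W\geq8\theta w$, then $W/4\geq\theta^{r+1}$ by (\ref{eq:gap}). As $B_i$ contains only unread inputs, $v_{B_i}(\bX)$ is also the local variability of the current model. Lemma \ref{lem:persist}, applied to that model, bounds the conditional probability of $\mathcal{N}_i$ by
\begin{equation*}
\frac{W}{w}\cdot\frac{4I_j}{W}=\frac{4I_j}{w}\leq8\theta,
\end{equation*}
again by (\ref{eq:gap}). This proves the claim.

On $\mathcal{H}$, the first two conditions defining $\mathcal{N}_i$ hold for every $i$. So either some $\mathcal{N}_i$ occurs, or $\min_iv_{B_i}(\bX)\geq\theta^{r+1}$. The partition is independent of $\bX$, so (\ref{eq:local}) bounds the probability of the latter event. With (\ref{eq:plant}) we obtain
\begin{equation*}
\PP(\mathcal{E})\leq m^{rm}\Big(8m\theta+\frac{8^m\,\cI_r}{\theta^{m(r+1)}\lambda_r(t)}\Big).
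\end{equation*}
Insert this in (\ref{eq:residual}), use $8m\leq8^m$ and $\lambda_r(t)\leq1$, and take the infimum over $\theta$. By (\ref{eq:omega}), $\cR_{r^3}\leq\Omega_r(\cI_r)$.

\paragraph{Step 5: $\cI_{r^2}\leq(32e)^m\cA_r$.}
We use the theorem of \citet{hua19}: if a function $\{0,1\}^m\to\{0,1\}$ changes value along at most $r$ edges at each vertex, then its degree is at most $r^2$.

Take a random partition into $m$ groups and let $g(\omega)=Y^{B(\omega)}$. Give each edge $\{\omega,\omega'\}$ of the cube the weight $\rho(g(\omega),g(\omega'))$. Let $\ell$ be the maximum, over all vertices and all sets of $r+1$ edges at that vertex, of the smallest weight in the set. There are at most $4^m$ such choices. By exchanging $\bX$ and $\bX'$ on $B(\omega)$, each of these smallest weights has expectation at most $\cA_r$. Hence $\EE\ell\leq4^m\cA_r$.

Delete the edges of weight larger than $\ell$. At most $r$ edges are deleted at each vertex. By Huang's theorem, the indicator of each remaining connected component $K$ has degree less than $m$, which means that $\sum_{\omega\in K}(-1)^{\vert\omega\vert}=0$. We may therefore subtract from $\Phi\circ g$, on each component, its value at one vertex of that component, without changing the alternating sum. This gives $\Vert\mu_{[m]}\Vert\leq2^m\sqrt\ell$. Since $\Gamma_{r^2}=2^m\Vert\mu_{[m]}\Vert^2$, Proposition \ref{prop:estim} yields
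\begin{equation*}
\cI_{r^2}\leq(2e)^m\,\EE\Vert\mu_{[m]}\Vert^2\leq(32e)^m\cA_r .
\end{equation*}
The proof is complete. \qed

\subsection{Proof of Corollary \ref{cor:spread}}\label{sec:proofspread}

\begin{proof}
We use a hybrid argument as in \citet{oss05}. We may assume that $D\leq d$ and that the strategy reads exactly $D$ inputs. Let $J_i$ be the set of the first $i$ inputs read, and let $T=\max_l\sum_{A\ni l}\M^2_A$. Given the first $i-1$ readings, the next index is determined, $\bX^{J_{i-1}}$ has distribution $\textup{P}_{\bX}$, and $\bX^{J_i}$ is obtained from it by resampling that index. By (\ref{eq:superset}), $\EE\rho(Y^{J_{i-1}},Y^{J_i})\leq2T$. Since $\bX^{J_D}$ is independent of $\T$ and has distribution $\textup{P}_{\bX}$,
\begin{equation*}
\EE\Vert\EE(F\vert\T)-\EE F\Vert^2\leq\EE\Vert F(\bX)-F(\bX^{J_D})\Vert^2\leq2D^2T,
\end{equation*}
which is (\ref{eq:osss}). With the median bandwidth, $\Mtot\geq(1-e^{-1/2})/2$. The assumption on the total indices then gives $\cR_{r^3}\geq(1-e^{-1/2})/4$, and Theorem \ref{th:main}(a) concludes.
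\end{proof}

\subsection{Proof of Theorem \ref{th:smooth}}\label{sec:proofsmooth}

Let $n=r+1$. Constants depend only on $r$ and $M$ and may change from line to line. Take a random partition into $n$ groups. For $s$ in the torus $\mathbb{T}=(\R/2\pi\mathbb{Z})^n$, use the classical Gaussian rotation in each group:
\begin{equation*}
X_l(s)=X_l\cos s_i+X_l'\sin s_i\quad(l\in B_i),\qquad P(s)=\eta(\bX(s)).
\end{equation*}
Put $Z(s)=\min\{1,\vert\partial_1P(s)\vert,\ldots,\vert\partial_nP(s)\vert\}$. Given the partition, the process $P$ is stationary. Thus $z=\EE Z(s)$ does not depend on $s$.

\paragraph{Step 1: regularity of $P$.}
Let $c_\nu$, $\nu\in\mathbb{N}^d$, be the orthonormal Hermite coefficients of $\eta$. We have $\EE\vert\nabla^j\eta\vert^2=\sum_\nu\vert\nu\vert(\vert\nu\vert-1)\cdots(\vert\nu\vert-j+1)c_\nu^2$, so the assumption gives $\sum_\nu\vert\nu\vert^{2n+1}c_\nu^2\leq C$. Given the partition, the covariance function of $P$ is $\sum_{\nu\neq0}c_\nu^2\prod_i(\cos s_i)^{q_i}$, where $q_i=\sum_{l\in B_i}\nu_l$. As $\cos^q$ is the characteristic function of a sum of $q$ random signs, its derivative of order $2j$ is bounded by $C_jq^j$. Hence $\EE\vert\partial^\beta P(s)\vert^2\leq C$ for $1\leq\vert\beta\vert\leq2n+1$. By the Sobolev embedding $H^n(\mathbb{T})\subset\mathbb{L}^\infty(\mathbb{T})$,
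\begin{equation*}
\Lambda=1+\max_{1\leq\vert\beta\vert\leq n+1}\ \sup_{\mathbb{T}}\vert\partial^\beta P\vert\qquad\text{satisfies}\qquad\EE\Lambda^2\leq C .
\end{equation*}

\paragraph{Step 2: $c\,\cD_r\leq z\leq\cD_r$.}
Let $v=\nabla\eta(\bX)$. Given $\bX$ and the partition, the $\partial_iP(0)$ are independent centered Gaussian variables with standard deviations $\vert v_{B_i}\vert$. One group contains none of the $r$ largest entries of $v$, which gives the upper bound.

For the lower bound, sort the entries of $v$ by decreasing absolute value and deal them cyclically into sets $G_1,\ldots,G_n$. Then $\vert v_{G_i}\vert^2\geq\sigma_r(v)^2/n$ for each $i$. By symmetry, $\vert v_{G_i\cap B_i}\vert^2\geq\vert v_{G_i}\vert^2/n$ with probability at least $1/n$, independently over $i$. So all $\vert v_{B_i}\vert$ are at least $\sigma_r(v)/n$ with probability at least $n^{-n}$, and the lower bound follows.

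\paragraph{Step 3: lower bound on $\cI_r$.}
Assume $z>0$. We have $\PP(Z(0)\geq z/2)\geq z/2$ and $\PP(\Lambda>Cz^{-1/2})\leq z/4$. Let $h=cz^{3/2}$ with $c$ small. With probability at least $z/4$, each $\partial_iP$ has constant sign and absolute value at least $z/4$ on $[0,h]^n$. On this event, the largest value of $g(\omega)=P(h\omega)$ exceeds the values at all other vertices by at least $\gamma=hz/4$.

Center the function $\phi$ of Lemma \ref{lem:bump} at this value. Then $\vert\int\phi\,d\mu_{[n]}\vert=2^{-n}$, so $\tau_r(g)\geq c\gamma^{2N}$ with $N=2^n$. Lemma \ref{lem:transfer} now gives $\cI_r\geq cz^{1+5N}$.

\paragraph{Step 4: upper bound on $\cI_r$.}
Now let $g(\omega)=P(\pi\omega/2)=Y^{B(\omega)}$ and $a=\Vert\mu_{[n]}\Vert\leq1$. By Proposition \ref{prop:estim}, $\cI_r\leq C\,\EE a^2$.

Fix a realization with $a>0$. Choose $\phi\in\G$ of norm one with $\int\phi\,d\mu_{[n]}=a$, and put $f=\phi\circ P$. The reproducing property gives $\vert\phi'\vert\leq1$ and $\vert\phi^{(j)}\vert\leq C$ for $j\leq n+1$. So the derivatives of $f$ of order $n+1$ are bounded by $C\Lambda^{n+1}$. Since $a=2^{-n}\vert\int_{[0,\pi/2]^n}\partial_1\cdots\partial_nf\vert$, there is a point $s_0$ where $\vert\partial_1\cdots\partial_nf\vert\geq a$. For $0<h\leq1$ and $u\in[0,1]^n$, Taylor's formula gives
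\begin{equation*}
\vert\partial_if(s_0+hu)-Q_i(u)\vert\leq C\Lambda^{n+1}h^n,
\end{equation*}
where $Q_i$ is a polynomial of degree at most $n-1$ whose coefficient of $\prod_{j\neq i}u_j$ is at least $ah^{n-1}$ in absolute value.

Nonzero polynomials vanish on null sets, and the unit sphere of the polynomials of degree at most $n-1$ is compact. Hence there is $c_1\in(0,1)$, depending only on $n$, such that $\vert Q_i\vert\geq2c_1ah^{n-1}$ outside a subset of $[0,1]^n$ of measure $1/(2n)$. Take $h=ca\Lambda^{-(n+1)}$ with $c$ small. On at least half of $s_0+[0,h]^n$ we then have $\vert\partial_iP\vert\geq\vert\partial_if\vert\geq c_1ah^{n-1}$ for all $i$. Consequently
\begin{equation*}
\int_{\mathbb{T}}Z(s)\,ds\geq c\,a^{2n}\Lambda^{-(n+1)(2n-1)}.
\end{equation*}
For $L\geq1$, we split according to whether $\Lambda\leq L$ and use Jensen's inequality:
\begin{equation*}
\EE a^2\leq CL^{2n+2}z^{1/n}+CL^{-2}.
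\end{equation*}
Optimizing over $L$ gives $\cI_r\leq Cz^{1/(n(n+2))}$. Together with Steps 2 and 3, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:poly}}\label{sec:proofpoly}

\begin{proof}
If $\eta$ does not depend on some $x_l$ with $l\in A$, then $F_A=0$. Conversely, suppose that $\eta$ depends on all these variables and that $\M^2_A=0$. For $x,u\in\R^A$, consider the signed measure
\begin{equation*}
\mu_{x,u}=\sum_{S\subseteq A}(-1)^{\vert S\vert}\,\textup{Law}\big(\eta(x+u^S,\bX_{-A})\big),
\end{equation*}
where $u^S$ agrees with $u$ on $S$ and is zero elsewhere. Its embedding is the mixed difference of $\EE(F\vert\bX_A=\cdot)$ in all the variables of $A$, which equals the mixed difference of $F_A$. The measure has total mass zero and $k$ is characteristic. Hence $\mu_{x,x'-x}=0$ for $\textup{P}_{\bX_A}\otimes\textup{P}_{\bX_A}$-almost all $(x,x')$.

Each moment of $\mu_{x,x'-x}$ is a polynomial in $(x,x')$. The zero set of a nonzero polynomial is negligible for any product of atomless measures, so all these moments vanish identically. Since $\bX_{-A}$ is bounded, $\mu_{x,u}$ has compact support. Therefore $\mu_{x,u}=0$ for all $x,u\in\R^A$, including points far outside the range of the inputs.

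For nonempty $S\subseteq A$, the expression $\sum_{l\in S}u_l\,\partial_l\eta(x,\bx_{-A})$ is a nonzero polynomial in $(x,u,\bx_{-A})$. By Fubini's theorem we can fix $(x,u)$ so that, almost surely in $\bX_{-A}$, none of these expressions vanishes. Then each polynomial $R\mapsto\eta(x+Ru^S,\bX_{-A})$ is almost surely nonconstant, and its absolute value tends to infinity with $R$. Let $K$ be a compact interval which carries the law of $\eta(x,\bX_{-A})$. As $R\to\infty$, all terms with $S\neq\emptyset$ lose their mass on $K$, so $\mu_{x,Ru}(K)\to1$. This contradicts $\mu_{x,Ru}=0$.
\end{proof}

\end{document}
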